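# A Short Convergence Proof for the Grid-Restrained Nelder-Mead Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bűrmen, Puhan, and Tuma obtained a convergent variant of the Nelder-Mead algorithm by rounding its trial points to a grid. A short, self-contained proof of their convergence theorem is given. As in their analysis, the cost function is continuously differentiable, the examined points stay bounded, the grid spacing tends to zero, and the search basis stays long enough relative to the spacing. The conclusion is that the gradient tends to zero along the points at which the grid is refined. The proof applies the mean value theorem to a single rounded step. It uses no theory of positive bases and no subsequences, and it bounds the gradient explicitly.

**Keywords:** unconstrained minimization, Nelder-Mead algorithm, direct search, grid, simple descent

## 1. Introduction

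The problem under study is to find a stationary point of a continuously differentiable ($C^1$) cost function $f:\mathbb R^n\to\mathbb R$ by comparing its values. The Nelder-Mead (NM) algorithm [9] attempts this by moving the vertices of a simplex. McKinnon [8] showed that it can fail even for smooth, strictly convex functions. Price, Coope, and Byatt [10] secured convergence by demanding sufficient descent. Bűrmen, Puhan, and Tuma [1] kept simple descent and instead rounded the trial points to a grid, building on the grid-based methods of [3, 11]. Their convergence theorem for this grid-restrained NM algorithm (GRNMA), Theorem 3.2 of [1], is the result proved here. A related framework, with a different NM variant, appeared later in [2].

The proof in [1] studies the whole set of rounded search directions. It bounds the cosine measure of that set, rescales the set, passes to a limit of such sets, and shows that the limit contains a positive basis. For methods without rounding a shorter route is known. Kolda, Lewis, and Torczon [4, Section 3] use the mean value theorem to bound the gradient after an unsuccessful iteration in terms of the step length and the cosine measure. See also [5] for $C^1$ functions, and [6] for a particularly brief analysis under sufficient descent. Applying such a bound to GRNMA would still require the estimates of [1] for the cosine measure and the lengths of the rounded directions.

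The present proof omits this stage as well. One direction is selected *before* rounding, when the directions are still orthogonal. Its rounding error contributes at most a fixed fraction of the quantity being estimated, so it can be moved to the other side of the inequality. The ingredients are not new: the mean value argument is that of [4], the Cauchy-Schwarz bound on the rounding term occurs in [1, (2.11)], and the counting argument in Lemma 3.1 is the usual one for grids [1, 3, 11]. The contribution is their arrangement, in which one inequality replaces the six lemmas of [1, Section 2]. No result of these papers is assumed.

We recall the NM move used by GRNMA. To *order* the simplex is to label its vertices $x^1,\dots,x^{n+1}$ so that the values $f^i=f(x^i)$ are nondecreasing. As in [7], the best vertex keeps its label in a tie (Section 4 removes this convention). With $x^{cb}=\frac1n\sum_{i=1}^n x^i$, the points $x^r,x^e,x^{oc},x^{ic}$ are the grid points nearest to
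$$x^{cb}+\gamma\,(x^{cb}-x^{n+1})$$
for the reflection, expansion, outer contraction, and inner contraction coefficients $\gamma=\gamma_r,\gamma_e,\gamma_{oc},\gamma_{ic}$.

**Algorithm 1.** One restrained NM move.

1. Order the simplex and evaluate $f(x^r)$.
2. If $f(x^r)<f^1$, the candidate is $x^e$ when $f(x^e)<f(x^r)$, and $x^r$ otherwise.
3. If $f^1\le f(x^r)<f^n$, the candidate is $x^r$.
4. If $f(x^r)\ge f^n$, the candidate is $x^{oc}$ when $f(x^r)<f^{n+1}$, and $x^{ic}$ otherwise.
5. A candidate with value below $f^n$ replaces $x^{n+1}$. Otherwise the move *fails*.

Section 2 proves the gradient estimate. Section 3 states GRNMA and deduces its convergence. Section 4, on which the proof does not depend, discusses the refinement rule and ties. Section 5 concludes.

*Notation.* Norms are Euclidean and $x^Ty$ is the scalar product. Superscripts label vertices, basis vectors, and components. Subscripts label the terms of a sequence.

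## 2. Grids and restrained steps

The grid with origin $z$ and spacing $\Delta=(\Delta^1,\dots,\Delta^n)$, where all $\Delta^j>0$, is
$$\mathcal G(z,\Delta)=z+(\Delta^1\mathbb Z\times\dots\times\Delta^n\mathbb Z).$$
Let $\mathcal R(y)$ be a grid point nearest to $y$, and put $h=\sqrt n\,\|\Delta\|/2$. Rounding changes the $j$-th coordinate by at most $\Delta^j/2$, so
$$\|\mathcal R(y)-y\|\le h/\sqrt n. \tag{2.1}$$

For a $C^1$ function $f$ and a closed ball $\mathcal C$, define
$$\omega(t)=\max\{\|\nabla f(u)-\nabla f(v)\| : u,v\in\mathcal C,\ \|u-v\|\le t\}.$$
Since $\nabla f$ is uniformly continuous on $\mathcal C$, we have $\omega(t)\to0$ as $t\to0$.

**Lemma 2.1.** *Let $\lambda>1$, and let $d^1,\dots,d^n$ be orthogonal vectors with $\lambda h\le\|d^i\|\le r$. Suppose that $x$ and the $2n$ points $\mathcal R(x\pm d^i)$ lie in $\mathcal C$, and that none of them has a value below $f(x)$. Then*
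$$\|\nabla f(x)\|\le\frac{2\lambda\sqrt n}{\lambda-1}\,\omega(2r).$$

**Proof:** Put $g=\nabla f(x)$. Some coordinate of $g$ in the orthonormal basis $d^i/\|d^i\|$ has absolute value at least $\|g\|/\sqrt n$. Hence some $d\in\{\pm d^1,\dots,\pm d^n\}$ satisfies $-g^Td\ge\|g\|\|d\|/\sqrt n$.

Let $s=\mathcal R(x+d)-x$. By (2.1), $\|s-d\|\le\|d\|/(\lambda\sqrt n)$, and so $\|s\|\le2\|d\|$. By the mean value theorem, the gradient $p$ at some point between $x$ and $x+s$ satisfies $p^Ts=f(x+s)-f(x)\ge0$. Therefore
$$\frac{\|g\|\|d\|}{\sqrt n}\;\le\;p^Ts-g^Td\;=\;g^T(s-d)+(p-g)^Ts\;\le\;\frac{\|g\|\|d\|}{\lambda\sqrt n}+2\|d\|\,\omega(2r). \tag{2.2}$$
Cancel $\|d\|$ and solve for $\|g\|$. $\square$

## 3. The algorithm and its convergence

Fix $1<\lambda\le\Lambda$, $0<\gamma_s<1$, an initial simplex, and an initial grid. The symbols $\mathcal R$ and $h$ refer to the current grid. To *reshape* is to choose an orthogonal basis $d^1,\dots,d^n$ with
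$$\lambda h\le\|d^i\|\le\Lambda h, \tag{3.1}$$
set $x^{i+1}=\mathcal R(x^1+d^i)$ for $i=1,\dots,n$, and evaluate $f$ at these points. A shortest basis vector is denoted by $d^{\min}$.

The steps below are numbered as in [1]. The stopping test is removed, as it is in the analysis there. The form of the shape test in step 3 does not matter for the proof.

**Algorithm 2.** GRNMA.

1. Repeat Algorithm 1 until a move fails.
2. Record $x^{best}=x^1$ and $f^{best}=f^1$.
3. Reshape if the simplex fails the shape test.
4. Order the simplex and evaluate $f$ at $x^{pe}=\mathcal R\big(x^1+(\gamma_e/\gamma_r-1)(x^1-\frac1n\sum_{i=2}^{n+1}x^i)\big)$. If neither $x^{pe}$ nor any vertex has a value below $f^{best}$, go to step 7.
5. If $f(x^{pe})<f^{best}$, put $x^{pe}$ in place of $x^{best}$.
6. Return to step 1.
7. Let $l=1$ if step 3 reshaped the simplex, and $l=0$ if it did not.
8. Repeat the following pass until (c) finds a value below $f^1$.
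   - (a) If $l=0$, reshape. Otherwise replace every $d^i$ by $-d^i$.
   - (b) If $l\ge2$ is even, multiply every $d^i$ by $\gamma_s$. If this leaves $\|d^{\min}\|<\lambda h$, *refine* the grid to $\mathcal G(x^1,\Delta^{new})$.
   - (c) Evaluate $f$ at $\mathcal R(x^1+d^i)$, $i=1,\dots,n$.
   - (d) Increase $l$ by one.
9. Form the simplex from $x^1$ and the $n$ points just examined.
10. Return to step 1.

**Lemma 3.1.** *If the examined points form a bounded set, the grid is refined infinitely often.*

**Proof:** Suppose that there are only finitely many refinements. A grid meets a bounded set in finitely many points, so only finitely many values of $f$ occur in the run. Each successful NM move lowers $f^1+\dots+f^{n+1}$, so step 1 always ends. The best vertex value never rises, and it falls before each return to step 1, so there are finitely many returns. The run therefore ends up in step 8 forever. There $\|d^{\min}\|\to0$ while $h$ is eventually constant, which forces another refinement, a contradiction. $\square$

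As in [1], let $x_k,d_k^i,\Delta_k,h_k$ be the values of $x^1,d^i,\Delta,h$ at the start of the pass that makes the $k$-th refinement. Algorithm 2 leaves $\Delta^{new}$ open. It is understood to be chosen so that the lower bound in (3.1) remains in force at these moments:
$$\|d_k^i\|\ge\lambda h_k\qquad\text{for all } i \text{ and } k. \tag{3.2}$$
The proof of Theorem 3.2 in [1] takes (3.2) as a property of the algorithm, in its first displayed formula, so this adds nothing to the setting used there. Section 4 shows that the refinement rule of [1] guarantees (3.2), and that the theorem is false without it.

**Theorem 3.2.** *Let $f$ be $C^1$, let $1<\lambda\le\Lambda$, and consider a run of Algorithm 2 satisfying (3.2) whose examined points lie in a closed ball $\mathcal C$. Then the sequence $\{x_k\}$ is infinite and*
$$\|\nabla f(x_k)\|\le\frac{2\lambda\sqrt n}{\lambda-1}\;\omega\!\left(\frac{\Lambda\sqrt n}{\gamma_s}\,\|\Delta_k\|\right). \tag{3.3}$$
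*In particular, $\|\Delta_k\|\to0$ implies $\|\nabla f(x_k)\|\to0$.*

**Proof:** The sequence is infinite by Lemma 3.1. The $k$-th refinement occurs in a pass with even $l\ge2$. Passes $l-2$ and $l-1$ used opposite bases on the same grid and found no descent. (A reshape in step 3 counts as pass 0. It found no descent because step 7 was reached.) Thus all the points $\mathcal R(x_k\pm d_k^i)$ were examined, and none has a value below $f(x_k)$.

After a reshape, the ratio of the lengths of any two basis vectors is at most $\Lambda/\lambda$. Reversing and shrinking preserve these ratios. The refinement test gives $\gamma_s\|d_k^{\min}\|<\lambda h_k$, so $\|d_k^i\|<\Lambda h_k/\gamma_s$ for every $i$. Lemma 2.1 with $r=\Lambda h_k/\gamma_s$ now gives (3.3). $\square$

The compactness hypothesis of [1] is that $\{x:f(x)\le f(x^m)\}$ lies in a compact set, where $x^m$ is an examined point of highest value. This level set contains every examined point, so Theorem 3.2 includes the theorem of [1].

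## 4. Implementation choices

*The refinement rule.* The inequality $\|d^{\min}\|\ge\lambda h$ holds after every reshape. A shrink that violates it triggers a refinement at once. Hence (3.2) holds whenever each refinement restores this inequality.

The rule of [1, Section 4], taken in exact arithmetic, makes every component of $\Delta^{new}$ at most $\|d^{\min}\|/(250\lambda n)$. It follows that
$$\lambda h^{new}\le\frac{\|d^{\min}\|}{500}<\frac{\lambda h}{500}.$$
This gives both (3.2) and $\|\Delta_k\|\to0$. If $\nabla f$ is also Lipschitz on $\mathcal C$, then (3.3) yields $\|\nabla f(x_k)\|=O(500^{-k})$ for this rule. Here $k$ counts refinements, not function evaluations.

*A rule that refines too slowly.* Condition (3.2) cannot be omitted. Take
$$n=1,\qquad f(x)=(5x-1)^2,\qquad \lambda=\Lambda=2,\qquad \gamma_s=\tfrac14,\qquad \Delta^{new}=\Delta/2,$$
with initial simplex $\{0,1\}$ and initial grid $\mathbb Z$. Values below $f(0)$ occur only in $(0,2/5)$. This interval contains no integer, so the run reaches step 8 with $x^1=0$, and the reshape gives $|d^1|=1$.

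Every shrink triggers a refinement, and after the $j$-th one we have $|d^1|=4^{-j}$ and $\Delta=2^{-j}$. For $j=1$ the grid still misses $(0,2/5)$. For $j\ge2$ both trial points round to $0$. Thus $x_k=0$ and $f'(x_k)=-10$ for all $k$, although only finitely many distinct points are examined, the level sets are compact, and $\Delta_k\to0$.

*Ties.* Under an arbitrary ordering of ties, step 4 may move the label $x^1$ from a point $a$ to a reshaped vertex $b$ with $f(b)=f(a)$. This affects the proof only for a refinement at $l=2$, where the preceding unsuccessful points are $\mathcal R(a+d^i)$ and $\mathcal R(b-d^i)$. In the proof of Lemma 2.1, take $g=\nabla f(b)$ and measure $s$ from whichever of $a,b$ the chosen direction was tried from. Since $\|a-b\|\le2r$, inequality (2.2) holds with $\omega(4r)$ in place of $\omega(2r)$. Convergence therefore holds under any rule for ties.

## 5. Conclusion

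The convergence theorem for GRNMA rests on two facts. A run confined to a bounded set must refine its grid infinitely often. Before each refinement, the basis direction closest to steepest descent has been tried without success. Under (3.2), rounding removes at most the fraction $1/\lambda$ of the first-order decrease guaranteed along that direction. For $\lambda>1$ this one failure bounds the gradient, and the bound tends to zero with the grid spacing.
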